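# Sharp error bounds for set-valued variational inequalities in Hilbert spaces: the critical order of relaxed monotonicity is three

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the best Hölder exponent in error bounds for mixed set-valued variational inequalities in Hilbert spaces. The mapping has closed bounded convex values and, on a uniform neighbourhood of the feasible set, is Hausdorff–Lipschitz and relaxed monotone of order $q\ge2$. For compact values, the residual gap function bounds the distance to the solution set with the classical exponent $1/(q-1)$. We show that a different law holds in infinite dimensions when the values need not be compact. For $2\le q<3$ the optimal exponent is $3-q$. For $q=3$ there may be no Hölder error bound, and for $q>3$ there may be no error bound at all. The same is true for the regularized gap function and the D-gap function, with exponent $(3-q)/2$. The positive results extend to vector inverse problems with a fixed constraint set, affine criteria and a bijective bi-Lipschitz inner mapping.

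**MSC:** 49J40; 47H04; 47H05; 47J20; 49J53

**Keywords:** Set-valued variational inequality; Relaxed monotone mapping; Residual gap function; Regularized gap function; D-gap function; Hölder error bound; Lipschitz retraction

## 1 Introduction

An error bound estimates the distance from a feasible point to the solution set by the value of a gap function. For strongly monotone variational inequalities, Pang [1] obtained such a bound in terms of the projection residual. Fukushima [2] introduced the regularized gap function, and Peng [3] and Yamashita et al. [4] developed the D-gap function. Solodov [5] treated mixed problems, Aussel et al. [6] inverse quasi-variational inequalities, and Wang et al. [7] their vector versions. Chang et al. [8] then considered all three gap functions for a problem containing a set-valued mapping $F$ that is Lipschitz continuous in the Hausdorff metric.

The proof of [8, Theorem 3.2] applies a monotonicity inequality to elements of two values $F(x)$ and $F(y)$. Such an inequality cannot be required for all pairs of elements without losing the set-valued character of the problem, because a monotone Hausdorff continuous mapping on an open set is single-valued; see Kenderov [9]. The natural hypothesis is that each $u\in F(x)$ has *some* partner $v\in F(y)$ with

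$$\langle u-v,x-y\rangle\ge\mu\|x-y\|^q. \tag{1.1}$$

For $q=2$ this is, up to sign, Donchev's relaxed one-sided Lipschitz condition; see [10]. Beyn and Rieger [11] proved a solvability theorem with a linear error bound for this class in $\mathbf R^n$. Rieger and Weth [12] carried it to separable Hilbert spaces by a Galerkin argument, under hypotheses that allow the passage to the limit. Eberhard et al. [13] described the solution sets explicitly. These works concern $q=2$.

Orders $q>2$ describe degenerate problems, the model being $F(x)=\|x\|^{q-2}x$. In finite dimensions they cause no difficulty. The argument of [11] gives an error bound with exponent $1/(q-1)$ and a constant independent of the dimension, and this bound persists in Hilbert spaces if the values are compact (Proposition 2.4). One might therefore expect compactness to be only a technical assumption.

We show that it is not, and we find the exponent that replaces $1/(q-1)$. For Hausdorff–Lipschitz mappings with closed bounded convex values in an infinite-dimensional Hilbert space, the best exponents of the residual gap function are as follows.

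| Order | Compact values | Values not necessarily compact |
|---|---|---|
| $2\le q<3$ | $1/(q-1)$ | $3-q$ |
| $q=3$ | $1/2$ | no Hölder error bound in general |
| $q>3$ | $1/(q-1)$ | no error bound in general |

Since $(3-q)(q-1)=1-(q-2)^2$, the columns agree only for $q=2$. To our knowledge, both the bounds and the counterexamples in the last column are new for $q>2$.

The bounds are proved in Sects. 3 and 4. In place of a fixed point theorem, the proof uses a random walk on the graph of $F$ whose variance is controlled by the decrease of the residual. The counterexamples are constructed in Sect. 5 from the Lipschitz retraction of a ball onto its boundary due to Benyamini and Sternfeld [14].

## 2 Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space, $B$ is its closed unit ball, $B(x,R)=x+RB$, and $\mathfrak H$ is the Hausdorff metric. We use standard facts of convex analysis as in [15].

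Let $K\subset H$ be nonempty, closed and convex, and let $f:H\to\mathbf R$ be convex and continuous. The mixed set-valued variational inequality asks for $\bar x\in K$ and $\bar u\in F(\bar x)$ such that

$$\langle\bar u,y-\bar x\rangle+f(y)-f(\bar x)\ge0,\quad\forall y\in K. \tag{2.1}$$

The set of such points $\bar x$ is denoted by $S$. If $f_K$ is the sum of $f$ and the indicator function of $K$, then $\bar x\in S$ means $0\in F(\bar x)+\partial f_K(\bar x)$.

**Special cases and related problems**

(i) For single-valued $F$, (2.1) is the usual mixed variational inequality.

(ii) For $f=0$ and $K=H$, it is the inclusion $0\in F(\bar x)$ studied in [11–13].

(iii) The vector inverse problem of [8], with a fixed constraint set, is treated in Corollary 4.2.

**Definition 2.1** Let $q\ge2$ and $L,\mu>0$. We say that $F$ belongs to the class $\mathcal M_q(L,\mu)$ on a set $U\subset H$ if its values on $U$ are nonempty, closed, bounded and convex, and for all $x,y\in U$:

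(i) $\mathfrak H(F(x),F(y))\le L\|x-y\|$;

(ii) for every $u\in F(x)$ there is $v\in F(y)$ satisfying (1.1).

Property (ii) is called *relaxed monotonicity of order $q$*.

**Remark 2.2** Put $\sigma(x,p)=\min_{u\in F(x)}\langle u,p\rangle$. Conditions (i) and (ii) are equivalent, respectively, to

$$|\sigma(x,p)-\sigma(y,p)|\le L\|x-y\|\|p\|\quad(p\in H),\qquad \sigma(x,x-y)-\sigma(y,x-y)\ge\mu\|x-y\|^q. \tag{2.2}$$

Conversely, every continuous, concave, positively homogeneous function $\sigma(x,\cdot)$ arises in this way from the nonempty closed bounded convex set

$$F(x)=\{u:\langle u,p\rangle\ge\sigma(x,p)\text{ for all }p\in H\}. \tag{2.3}$$

For $\rho>0$, $x\in K$ and $u\in H$, let

$$\phi_\rho(x,u)=\max_{y\in K}\Big\{\langle u,x-y\rangle+f(x)-f(y)-\frac1{2\rho}\|x-y\|^2\Big\}. \tag{2.4}$$

The unique maximizer is the generalized $f$-projection $z=\Pi_K^f(x-\rho u)$ of Wu and Huang [16]. It is characterized by

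$$\rho^{-1}(x-z)-u\in\partial f_K(z). \tag{2.5}$$

Write $R_\rho(x,u)=x-z$. The residual gap function, the regularized gap function and, for $\alpha>\beta>0$, the D-gap function are

$$r_\rho(x)=\inf_{u\in F(x)}\|R_\rho(x,u)\|,\qquad \phi_\rho(x)=\inf_{u\in F(x)}\phi_\rho(x,u),$$

$$G_{\alpha\beta}(x)=\inf_{u\in F(x)}\{\phi_\alpha(x,u)-\phi_\beta(x,u)\}.$$

**Definition 2.3** A function $r:K\to[0,\infty)$ provides an *error bound* for (2.1) if there are $t_0>0$ and a function $\omega$ with $\omega(t)\to\omega(0)=0$ as $t\downarrow0$ such that

$$d(x,S)\le\omega(r(x))\quad\text{for all }x\in K\text{ with }r(x)\le t_0.$$

If $\omega(t)=Ct^\gamma$ with $\gamma>0$, we speak of a *Hölder error bound with exponent $\gamma$*.

The next result is included for comparison. Its proof adapts the method of [11, 12].

**Proposition 2.4** *Let $g:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $F\in\mathcal M_q(L,\mu)$ on $B(x,R)$ have compact values. Suppose that $u\in F(x)$, $\xi\in\partial g(x)$ and*

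$$R_0:=(\|u+\xi\|/\mu)^{1/(q-1)}<R.$$

*Then $0\in F(\bar x)+\partial g(\bar x)$ for some $\bar x\in B(x,R_0)$.*

*Proof* The sets $\tilde F(y)=\{v\in F(y):\langle v-u,y-x\rangle\ge\mu\|y-x\|^q\}$ are nonempty, compact and convex, and they depend upper semicontinuously on $y$. Let $V\ni x$ be a finite-dimensional subspace with orthogonal projection $P_V$, and let $\Pi$ be the proximal mapping of the restriction of $g$ to $V\cap B(x,R)$. Kakutani's theorem, applied in $V$ to $z\mapsto\Pi z-P_V\tilde F(\Pi z)$, gives $y_V\in V\cap B(x,R)$ and $v_V\in\tilde F(y_V)$ with

$$\langle v_V,y-y_V\rangle+g(y)-g(y_V)\ge0,\quad\forall y\in V\cap B(x,R).$$

Taking $y=x$ yields $\langle v_V+\xi,y_V-x\rangle\le0$. Hence $\mu\|y_V-x\|^q\le\|u+\xi\|\|y_V-x\|$, that is, $y_V\in B(x,R_0)$.

By relaxed monotonicity, the first term of the last display is at most $\max_{v\in F(y)}\langle v,y-y_V\rangle$. Since $F(y)$ is compact, this maximum is weakly continuous in $y_V$ on bounded sets. A weak cluster point $\bar x$ of the net $(y_V)$ therefore satisfies

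$$\max_{v\in F(y)}\langle v,y-\bar x\rangle+g(y)\ge g(\bar x),\quad\forall y\in B(x,R).$$

Replace $y$ by $\bar x+t(y-\bar x)$, use the convexity of $g$, and let $t\downarrow0$. We obtain the same inequality with $F(\bar x)$ in place of $F(y)$. As $\bar x$ is interior to $B(x,R)$, the subdifferential sum rule gives the assertion. □

## 3 The residual gap function

In this section $g:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.

The first lemma takes the place of Kakutani's theorem. Replacing a fixed point by a finitely supported distribution is a familiar device in learning theory; see, for example, Foster and Hart [17]. The proof is a variant of Nesterov's dual averaging [18], in which $g$ is evaluated at the running mean.

**Lemma 3.1** *Let $\xi\in\partial g(x)$ and $t,\eta>0$, and let $V:B\to H$ be any mapping with bounded range. Then there are $p_1,\dots,p_M\in B$, with mean $\bar p$, and $\xi'\in\partial g(x-t\bar p)$ such that*

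$$\Big\|\frac1M\sum_{j=1}^MV(p_j)+\xi'\Big\|\le\frac1M\sum_{j=1}^M\langle V(p_j)+\xi,p_j\rangle+\eta. \tag{3.1}$$

*Proof* Suppose that $\|V(p)\|\le A$ on $B$. For $\nu>0$ put

$$\theta(z)=\max_{p\in B}\Big\{\langle z,p\rangle-\frac{\|p\|^2}{2\nu}\Big\}.$$

Then $\theta$ is convex, $\theta(0)=0$ and $\theta(z)\ge\|z\|-1/(2\nu)$. The maximizer is $\nabla\theta(z)$, and it is $\nu$-Lipschitz in $z$.

We choose the $p_j$ recursively. Write $P_j=\sum_{i\le j}p_i$ and $S_j=\sum_{i\le j}V(p_i)$, with $P_0=S_0=0$, and put $y_j=x-tP_j/j$. Let $p_j$ minimize

$$\frac{\|p\|^2}{2\nu}-\langle S_{j-1},p\rangle+\frac{j^2}t\,g\Big(x-\frac{t(P_{j-1}+p)}j\Big)$$

over $B$. This function is finite at the interior point $p=0$, because the argument of $g$ then equals $x$ if $j=1$ and lies between $x$ and $y_{j-1}$ if $j\ge2$. The sum rule gives $\xi_j\in\partial g(y_j)$ with $p_j=\nabla\theta(S_{j-1}+j\xi_j)$.

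Put $\xi_0=\xi$ and $Z_j=S_j+j\xi_j$. By the smoothness and the convexity of $\theta$,

$$\theta(Z_j)\le\theta(Z_{j-1})+\langle j\xi_j-(j-1)\xi_{j-1},p_j\rangle+\langle V(p_j),p_j\rangle+\frac{\nu A^2}2.$$

For $j\ge2$, the vector $y_j-y_{j-1}$ is a negative multiple of $(j-1)p_j-P_{j-1}$. The monotonicity of $\partial g$ therefore gives

$$\langle j\xi_j-(j-1)\xi_{j-1},p_j\rangle\le\langle\xi_j,P_j\rangle-\langle\xi_{j-1},P_{j-1}\rangle,$$

and this is trivially true for $j=1$. Summation yields

$$\|S_M+M\xi_M\|\le\sum_{j=1}^M\langle V(p_j),p_j\rangle+\langle\xi_M,P_M\rangle+\frac{M\nu A^2}2+\frac1{2\nu}.$$

Monotonicity at the points $x$ and $y_M$ shows that $\langle\xi_M,P_M\rangle\le\langle\xi,P_M\rangle$. Divide by $M$, and choose $\nu$ small and then $M$ large. This proves (3.1) with $\xi'=\xi_M$. □

**Lemma 3.2** *Let $u\in F(x)$, $\xi\in\partial g(x)$ and $\|u+\xi\|\le\varepsilon$, where $\varepsilon>0$. Put*

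$$t=\frac\varepsilon{12L},\qquad\Delta(\varepsilon)=\frac{2(12L)^{q-2}}\mu\,\varepsilon^{3-q}.$$

*Assume that $F\in\mathcal M_q(L,\mu)$ on $B(x,\Delta(\varepsilon))$ and that $\mu t^{q-2}\le L$. Then there are $x'\in B(x,\Delta(\varepsilon))$, $u'\in F(x')$ and $\xi'\in\partial g(x')$ with $\|u'+\xi'\|\le3\varepsilon/4$.*

*Proof* Put $\delta=\mu t^{q-1}$. Then $\delta\le\varepsilon/12$ and $\Delta(\varepsilon)=2\varepsilon t/\delta$.

We construct random vectors $X_n,U_n$ on finite probability spaces and vectors $\xi_n$ such that

$$U_n\in F(X_n),\qquad\|X_n-x\|\le nt,\qquad\xi_n\in\partial g(\mathbb EX_n).$$

Write $e_n=\|\mathbb EU_n+\xi_n\|$. We start from $(X_0,U_0,\xi_0)=(x,u,\xi)$ and stop as soon as $e_n\le\varepsilon/2$. Each step will decrease $e_n$ by at least $\delta/2$. Thus $e_n>\varepsilon/2$ implies $n<\varepsilon/\delta$ and $(n+1)t\le\Delta(\varepsilon)$, so the next step stays in the given ball.

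Suppose that $e_n>\varepsilon/2$. For each $p\in B$, relaxed monotonicity allows us to choose, outcome by outcome, $U^p\in F(X_n-tp)$ with

$$\langle U^p,p\rangle\le\langle U_n,p\rangle-\delta\|p\|^q.$$

Apply Lemma 3.1 at the point $\mathbb EX_n$, with $V(p)=\mathbb EU^p$ and $\eta=\delta/2$. Let $J$ be uniformly distributed on $\{1,\dots,M\}$ and independent of the earlier choices. Set

$$X_{n+1}=X_n-tp_J,\qquad U_{n+1}=U^{p_J},\qquad\xi_{n+1}=\xi'.$$

With $b_n=\|\bar p\|\le1$, inequality (3.1) and Jensen's inequality give

$$e_{n+1}\le b_ne_n-\delta b_n^q+\delta/2.$$

Here and in the rest of this section the standing assumption is $2\le q<3$. Thus $b_n^q\ge1-3(1-b_n)$, and since $3\delta\le\varepsilon/4$,

$$e_n-e_{n+1}\ge\frac\varepsilon4(1-b_n)+\frac\delta2. \tag{3.2}$$

By independence, the variance $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$ satisfies

$$\operatorname{Var}X_{n+1}\le\operatorname{Var}X_n+t^2(1-b_n^2)\le\operatorname{Var}X_n+2t^2(1-b_n).$$

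By (3.2), the construction stops at some $N\le2\varepsilon/\delta$, and $\sum_{n<N}(1-b_n)\le4$. Consequently $\operatorname{Var}X_N\le8t^2$, however large $N$ is.

Put $x'=\mathbb EX_N$. As $F(x')$ is convex,

$$d(\mathbb EU_N,F(x'))\le L\,\mathbb E\|X_N-x'\|\le3Lt=\varepsilon/4.$$

Take $\xi'=\xi_N$, and let $u'$ be the projection of $\mathbb EU_N$ onto $F(x')$. □

We stress that Lemma 3.2 is asserted, and used, only for $2\le q<3$.

**Theorem 3.3** *Let $2\le q<3$ and*

$$C_q=\frac{2\cdot12^{q-2}}{1-(3/4)^{3-q}}.$$

*Let $F\in\mathcal M_q(L,\mu)$ on $B(x,R)$, and let $u\in F(x)$ and $\xi\in\partial g(x)$. If*

$$R_0:=C_q\,\mu^{-1}L^{q-2}\|u+\xi\|^{3-q}\le R,$$

*then $0\in F(\bar x)+\partial g(\bar x)$ for some $\bar x\in B(x,R_0)$.*

*Proof* We may assume that $\varepsilon=\|u+\xi\|>0$. By (2.2), $\mu R^{q-2}\le L$. For $t=\varepsilon/(12L)$ we have $24Lt^{3-q}/\mu=\Delta(\varepsilon)\le R$, and hence $t^{3-q}\le R^{3-q}$. Thus $\mu t^{q-2}\le L$, and the same holds for all smaller $t$.

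Put $\varepsilon_n=(3/4)^n\varepsilon$, so that $\sum_{n\ge0}\Delta(\varepsilon_n)=R_0$. Repeated use of Lemma 3.2 gives $x_n$, $u_n\in F(x_n)$ and $\xi_n\in\partial g(x_n)$ with

$$x_0=x,\qquad\|x_{n+1}-x_n\|\le\Delta(\varepsilon_n),\qquad\|u_n+\xi_n\|\le\varepsilon_n.$$

The points $x_n$ converge in norm to some $\bar x\in B(x,R_0)$. Since $d(u_n,F(\bar x))\to0$, a subsequence of $(u_n)$ converges weakly to some $\bar u\in F(\bar x)$. Along this subsequence $\xi_n\rightharpoonup-\bar u$, and therefore $-\bar u\in\partial g(\bar x)$. □

**Theorem 3.4** *Let $2\le q<3$, $\rho>0$ and $F\in\mathcal M_q(L,\mu)$ on $K+B$. Then*

$$d(x,S)\le r_\rho(x)+\frac{C_qL^{q-2}}\mu\Big(L+\frac1\rho\Big)^{3-q}r_\rho(x)^{3-q} \tag{3.3}$$

*for every $x\in K$ at which the last term is less than $1$. In particular, $r_\rho$ provides a Hölder error bound with exponent $3-q$, with constants depending only on $q,L,\mu,\rho$.*

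*Proof* Take $u\in F(x)$ and $z=x-R_\rho(x,u)\in K$. Choose $v\in F(z)$ with $\|v-u\|\le L\|x-z\|$. By (2.5), the vector $\xi=\rho^{-1}(x-z)-u$ lies in $\partial f_K(z)$, and

$$\|v+\xi\|\le(L+1/\rho)\|R_\rho(x,u)\|.$$

When $\|R_\rho(x,u)\|$ is close enough to $r_\rho(x)$, Theorem 3.3 applies at $z$ with $g=f_K$ and $R=1$. Taking the infimum over $u$ gives (3.3). □

**Remark 3.5** For compact values, the same argument with Proposition 2.4 gives the exponent $1/(q-1)$ for every $q\ge2$. The example $F(x)=\|x\|^{q-2}x$, $K=B$, $f=0$ shows that this exponent cannot be increased.

## 4 The regularized gap function and the D-gap function

**Corollary 4.1** *Let $2\le q<3$ and $F\in\mathcal M_q(L,\mu)$ on $K+B$. For $\rho>0$ and $\alpha>\beta>0$, the functions $\phi_\rho$ and $G_{\alpha\beta}$ provide Hölder error bounds with exponent $(3-q)/2$.*

*Proof* The function maximized in (2.4) is strongly concave with modulus $1/\rho$ and vanishes at $y=x$. Therefore

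$$\phi_\rho(x,u)\ge\frac1{2\rho}\|R_\rho(x,u)\|^2.$$

Inserting the maximizer for the parameter $\beta$ into the problem with parameter $\alpha$ gives

$$\phi_\alpha(x,u)-\phi_\beta(x,u)\ge\frac12\Big(\frac1\beta-\frac1\alpha\Big)\|R_\beta(x,u)\|^2.$$

These standard comparisons (see [5, 8]) and Theorem 3.4 prove the assertion. □

We now turn to the vector inverse problem with a fixed constraint set. Let $\mathfrak h:H\to H$ be a bi-Lipschitz bijection. For $i=1,\dots,m$, let $Q_i:H\to H$ be continuous and affine, and let $f_i:H\to\mathbf R$ be continuous and convex. We seek $\bar x\in\mathfrak h^{-1}(K)$ and $\bar u\in F(\bar x)$ with

$$\big(\langle Q_i(\bar u),y-\mathfrak h(\bar x)\rangle+f_i(y)-f_i(\mathfrak h(\bar x))\big)_{i=1}^m\notin-\operatorname{int}\mathbf R^m_+,\quad\forall y\in K. \tag{4.1}$$

For $\lambda$ in the unit simplex of $\mathbf R^m$, put $Q_\lambda=\sum_i\lambda_iQ_i$ and $f_\lambda=\sum_i\lambda_if_i$. Define

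$$\hat r_\rho(x)=\inf_\lambda\inf_{u\in F(x)}\big\|\mathfrak h(x)-\Pi_K^{f_\lambda}\big(\mathfrak h(x)-\rho Q_\lambda(u)\big)\big\|.$$

**Corollary 4.2** *Let $2\le q<3$. Assume that, on $\mathfrak h^{-1}(K+B)$, the mapping $F$ is Hausdorff–Lipschitz with nonempty closed bounded convex values. Assume also that, for some $\mu>0$, all $x,y$ in this set and every $u\in F(x)$, there is $v\in F(y)$ with*

$$\langle Q_i(u)-Q_i(v),\mathfrak h(x)-\mathfrak h(y)\rangle\ge\mu\|x-y\|^q,\quad i=1,\dots,m.$$

*Then there are $C,t_0>0$ such that $d(x,\operatorname{sol}(4.1))\le C\hat r_\rho(x)^{3-q}$ whenever $\mathfrak h(x)\in K$ and $\hat r_\rho(x)\le t_0$.*

*Proof* The mappings $Q_\lambda\circ F\circ\mathfrak h^{-1}$ have weakly compact convex values. They belong to a class $\mathcal M_q(L',\mu')$ on $K+B$ with constants independent of $\lambda$. If $\mathfrak h(\bar x)$ solves (2.1) for this mapping and the function $f_\lambda$, then $\bar x$ solves (4.1). Apply Theorem 3.4 and take the infimum over $\lambda$. □

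No common solution of the $m$ component problems is needed here.

## 5 Sharpness of the error bounds

**Theorem 5.1** *Let $H$ be infinite-dimensional, $q>2$, $K=3B$ and $f=0$. There are $L,\mu,c>0$, a mapping $F\in\mathcal M_q(L,\mu)$ on $K+B$ with $0\in F(0)$, points $x_k\in K$ and numbers $\varepsilon_k\in(0,1)$ tending to $0$ such that*

$$d(0,F(x_k))\le\varepsilon_k,\qquad d(x_k,S)\ge\begin{cases}c\,\varepsilon_k^{3-q},&2<q<3,\\ c/\log(1/\varepsilon_k),&q=3,\\ c,&q>3.\end{cases} \tag{5.1}$$

*Consequently:*

(i) *for $2<q<3$, the exponents in Theorem 3.4 and Corollaries 4.1 and 4.2 cannot be increased, even if the constants may depend on $F$;*

(ii) *for $q=3$, none of $r_\rho$, $\phi_\rho$, $G_{\alpha\beta}$ provides a Hölder error bound for this problem;*

(iii) *for $q>3$, none of them provides an error bound for this problem.*

We shall construct the function $\sigma$ of Remark 2.2. Write points as $x=(s,z)$, think of $s$ as time, and consider directions $p=(1,w)$. Relaxed monotonicity asks that $\sigma(x,p)$ increase along every line of slope $w$. A point $x$ is not a zero of $F$ if $\sigma(x,(1,w))>0$ for some $w$. We therefore want a function that increases substantially along each line while its maximum over $w$ stays constant on the axis $z=0$.

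Lemma 5.2 gives such a function. Lemma 5.3 concentrates a fixed increase in an arbitrarily small part of the time interval, with constants that remain under control. The theorem then follows by adding rescaled copies over dyadic intervals.

Let $H_0$ be a separable infinite-dimensional real Hilbert space. We use the theorem of Benyamini and Sternfeld [14]: *in every infinite-dimensional normed space, the unit sphere is a Lipschitz retract of the closed unit ball.* After rescaling, it provides a Lipschitz mapping $\mathcal R:H_0\to H_0$ with

$$\|\mathcal R(Z)\|=1\ \text{ for all }Z,\qquad\mathcal R(Z)=Z/\|Z\|\ \text{ for }\|Z\|\ge1/8.$$

**Lemma 5.2** *There are $\eta\in(0,1/10]$, $c_0\in(0,1)$ and a bounded Lipschitz function $\Phi(t,Z,W)$, defined for $t\in[0,\pi]$ and $Z,W\in H_0$ with $\|W\|\le2$ and concave in $W$, such that:*

(a) *every function $t\mapsto\Phi(t,\zeta+tW,W)$ is nondecreasing and increases by at least $c_0$ on $[\eta,3]$;*

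(b) *$\Phi(t,Z,\mathcal R(Z))\ge0$ and $\Phi(t,0,W)\le0$.*

*Proof* Let $A=2\operatorname{Lip}(\mathcal R)+1$ and $\eta=1/(10A)$. Put

$$b=\|Z\|+\frac{t^2}{100}-\frac14,\qquad\theta=\min\{1,\max\{0,4b\}\}.$$

If $\theta>0$, then $\|Z\|>1/8$. Define $\Phi=\min\{\Phi_1,\Phi_2\}$, where

$$\Phi_1=At-\|W-\mathcal R(Z)\|,\qquad\Phi_2=\theta\cdot\Big(\langle\mathcal R(Z),W\rangle+\frac t{50}\Big).$$

All assertions except (a) are immediate.

Consider a line $Z=\zeta+tW$, and denote derivatives along it by primes. Almost everywhere $\Phi_1'\ge1$. Where $\theta>0$, we have $\Phi_2=\theta b'$, $b''\ge1/50$ and $\theta'b'\ge0$. Hence $\Phi_2'\ge\theta/50$ almost everywhere. Thus $\Phi$ is nondecreasing along the line, and $\Phi_1(3)\ge\Phi(\eta)+2$. It remains to estimate $\Phi_2(3)$.

Along the line, $\theta$ is $9$-Lipschitz. If $\theta\ge1/10$ somewhere on $[\eta,3]$, then $\theta\ge1/20$ on a subinterval of length $1/180$. In this case $\Phi_2(3)\ge\Phi_2(\eta)+10^{-6}$.

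Otherwise $\theta<1/10$ on $[\eta,3]$. Then $\|Z\|<1/2$ at both endpoints, which forces $\|W\|\le1/2$. Since $\|\mathcal R(Z)\|=1$, we obtain $\Phi_1(\eta)\le-2/5$, whereas $\Phi_2(3)\ge-1/5$.

In both cases (a) holds with $c_0=10^{-6}$. □

We shall twice use the following gluing observation. Let $\psi^{\rm out}$ be continuous everywhere, let $\psi^{\rm in}$ be continuous on a closed set $\mathcal C$, and suppose that $\psi^{\rm in}>\psi^{\rm out}$ on the boundary of $\mathcal C$. Define

$$\psi=\min\{\psi^{\rm in},\psi^{\rm out}\}\ \text{ on }\mathcal C,\qquad\psi=\psi^{\rm out}\ \text{ elsewhere.} \tag{5.2}$$

Then $\psi=\psi^{\rm out}$ near every point that is not interior to $\mathcal C$. Concavity and Lipschitz estimates can be checked locally along segments, so they pass from the two pieces to $\psi$.

**Lemma 5.3** *There are absolute constants $s_*>1$ and $C_0$ with the following property. For every $T\ge s_*$ there are a separable infinite-dimensional Hilbert space $E_T$ and a continuous function $\psi_T:[-T,T]\times E_T\times E_T\to\mathbf R$, concave in its last variable, such that:*

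(a) *every function $s\mapsto\psi_T(s,\mathbf z+s\mathbf w,\mathbf w)$ is nondecreasing and $C_0$-Lipschitz, and increases by at least $c_0$ on $[-s_*,s_*]$;*

(b) *for every $(s,\mathbf z)$ there is $\mathbf w$ with $\|\mathbf w\|\le C_0$ and $\psi_T(s,\mathbf z,\mathbf w)\ge0$;*

(c) *$-C_0T(1+\|\mathbf w\|^2)\le\psi_T(s,0,\mathbf w)\le0$;*

(d) *$|\psi_T(s,\mathbf z,\mathbf w)-\psi_T(s,\mathbf z',\mathbf w)|\le C_0(1+\|\mathbf w\|)\|\mathbf z-\mathbf z'\|$.*

*Proof* All constants in this proof are independent of $T$.

*Step 1: a change of time.* Regard the complexification $H_0^{\mathbf C}$ as a real Hilbert space, so that $\langle iv,v\rangle=0$. Let

$$E_T=L^2([1,T^2];H_0^{\mathbf C})\oplus H_0.$$

The variable in $[1,T^2]$ is denoted by $a$, and functions of $a$ act by multiplication. Write $\mathbf z=(z,z_0)$ and $\mathbf w=(w,W)$. Nothing below depends on $z_0$. Define

$$Y=\frac z{s-ia},\qquad Z=\operatorname{Re}\int_1^{T^2}a^{-1/6}\,Y(a)\,da\in H_0,$$

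$$P=a^{-1/2}\big(z+(ia-s)w-a^{1/6}W\big).$$

For each $a$, the lines on which $Y(a)$ is constant form the Hopf fibration by skew lines; compare [19]. The vectors $Y$ and $Z$ do not depend on $\mathbf w$, while $P$ is affine in $\mathbf w$. Each of $Y$, $Z$, $P$ is $1$-Lipschitz in $z$. Moreover,

$$Y=w+\frac{a^{1/6}W+a^{1/2}P}{s-ia}. \tag{5.3}$$

Along a line of slope $\mathbf w$, the vectors $w$, $W$ and $P$ are constant.

Put

$$\tau(s)=\frac\pi2+\int_1^{T^2}\frac{s\,da}{s^2+a^2}=\frac\pi2+\arctan s-\arctan\frac s{T^2}.$$

On $[-T,T]$ we have $0<\tau<\pi$ and

$$0\le\tau'(s)=\frac{(T^2-1)(T^2-s^2)}{(1+s^2)(T^4+s^2)}\le1.$$

Choose $s_*$ with $2\arctan(1/s_*)\le\eta$. Since $T\ge s_*$,

$$\tau(-s_*)\le\eta,\qquad\tau(s_*)\ge\pi-\eta\ge3. \tag{5.4}$$

For a suitable constant $C$, the function $m(s)=C(1+|s|)^{-7/6}$ dominates both

$$\Big(\int_1^\infty\frac{a^{2/3}\,da}{(s^2+a^2)^2}\Big)^{1/2}\qquad\text{and}\qquad\sup_{a\ge1}\frac{a^{1/2}}{s^2+a^2}.$$

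Differentiating (5.3) along a line therefore gives

$$\Big\|\frac d{ds}\big(Z-\tau(s)W\big)\Big\|\le m(s)\|P\|,\qquad\Big\|\frac{dY}{ds}\Big\|\le m(s)\big(\|W\|+\|P\|\big). \tag{5.5}$$

Set $M(s)=\int_s^\infty m$ and $M_0=\int_{-\infty}^\infty m<\infty$.

*Step 2: a concave quantity that is constant along lines.* The number $Q=\langle iP,w\rangle$ is constant along lines, and

$$Q=\langle ia^{-1/2}z,w\rangle-\|a^{1/4}w\|^2-\langle ia^{-1/3}W,w\rangle.$$

Since $\int_1^\infty a^{-7/6}da=6$, the last term is at most $\sqrt6\,\|W\|\|a^{1/4}w\|$ in absolute value. Hence $Q-2\|W\|^2$ is concave in $\mathbf w$.

We also have $\langle iP,a^{1/2}P/(s-ia)\rangle\ge0$ and $\|a^{1/6}W/(s-ia)\|\le\sqrt{3/2}\,\|W\|$. Thus (5.3) yields

$$Q\le(\|Y\|+3)\|P\|\quad\text{if }\|W\|\le2. \tag{5.6}$$

*Step 3: definition of $\psi_T$.* Let $\Lambda$ be a Lipschitz constant of $\Phi$. On the set $\mathcal C=\{\|W\|\le2,\ \|P\|\le1\}$ define

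$$\psi^{\rm in}=\Phi(\tau(s),Z,W)-\Lambda M(s)\|P\|+\max\{0,\|Y\|-3M(s)\}.$$

Put

$$c_1=\pi+\sup|\Phi|+\Lambda M_0+1,\qquad c_2=3M_0+c_1,\qquad c_3=c_1+c_2+5.$$

On the whole space define $\psi^{\rm out}=\tau(s)+N$, where

$$N=\min\big\{0,\ c_1(1-\|W\|),\ Q-2\|W\|^2+2-c_3\|P\|\big\}.$$

Both pieces are continuous and concave in $\mathbf w$. The choice of $c_1$ and $c_2$ gives, on $\mathcal C$,

$$\psi^{\rm in}>\pi-c_1,\qquad\text{and}\qquad\psi^{\rm in}>\pi\ge\psi^{\rm out}\ \text{ if }\|Y\|\ge c_2. \tag{5.7}$$

By (5.6) and the choice of $c_3$,

$$\psi^{\rm out}\le\pi-c_1\quad\text{if }\|Y\|\le c_2\text{ and either }\|W\|\ge2\text{ or }\|P\|\ge1. \tag{5.8}$$

Hence $\psi^{\rm in}>\psi^{\rm out}$ on the boundary of $\mathcal C$. Define $\psi_T$ by (5.2). It is continuous and concave in $\mathbf w$. Property (d) holds for both pieces, because $Q$ is $\|w\|$-Lipschitz in $z$, and so it holds for $\psi_T$.

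*Step 4: proof of (a).* Both $N$ and membership in $\mathcal C$ are constant along a line. It therefore suffices to check (a) for each piece. For $\psi^{\rm out}$ it follows from the properties of $\tau$.

Consider a line in $\mathcal C$ and times $s_1<s_2$. By (5.5), the last term of $\psi^{\rm in}$ is nondecreasing. Write $Z(s)=\zeta(s)+\tau(s)W$. Again by (5.5),

$$\|\zeta(s_2)-\zeta(s_1)\|\le(M(s_1)-M(s_2))\|P\|.$$

The effect of this displacement on $\Phi$ is compensated by the increase of the middle term of $\psi^{\rm in}$. So the increment of $\psi^{\rm in}$ on $[s_1,s_2]$ is at least the increment of $t\mapsto\Phi(t,\zeta(s_1)+tW,W)$ on $[\tau(s_1),\tau(s_2)]$. Lemma 5.2(a) and (5.4) give the monotonicity and the increase by $c_0$. The Lipschitz bound follows from (5.5), since $m$ and $\tau'$ are bounded.

*Step 5: proof of (b).* If $\|Y\|\le c_3$, choose

$$W=\mathcal R(Z),\qquad w=Y-\frac{a^{1/6}W}{s-ia}.$$

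Then $\|\mathbf w\|\le c_3+3$, $P=0$ and $N=0$. Both pieces are nonnegative, by Lemma 5.2(b).

If $\|Y\|>c_3$, choose $W=0$ and

$$w=\Big(1+\frac{\lambda a^{1/2}}{a+is}\Big)^{-1}Y,\qquad\lambda\ge0.$$

The factor in parentheses has real part at least $1$, and its modulus tends to infinity with $\lambda$. By dominated convergence, we can fix $\lambda$ so that $\|w\|=c_3$. Formula (5.3) gives $P=-i\lambda w$. Hence $Q=\lambda\|w\|^2=c_3\|P\|$ and $N=0$. By (5.7), $\psi_T=\psi^{\rm out}\ge0$.

*Step 6: proof of (c).* If $\mathbf z=0$, then $Y=0$ and $Z=0$. On $\mathcal C$ we have $\psi^{\rm in}\le0$ by Lemma 5.2(b), and outside $\mathcal C$ we have $\psi^{\rm out}\le0$ by (5.8).

For the lower bound, $a\le T^2$ and $|s|\le T$ give $\|P\|\le2T(\|w\|+\|W\|)$. Combine this with $|Q|\le\|P\|\|w\|$ and (5.7). □

*Proof of Theorem 5.1* Constants may now depend on $q$, but not on $k$.

*Step 1: summation over dyadic intervals.* For $k\ge1$ define $D_k\in(0,1)$, $l_k$ and $\varepsilon_k$ by

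$$D_k^{q-2}\sum_{j=0}^k2^{j(3-q)}=1,\qquad l_k=2^{-k}D_k,\qquad\varepsilon_k=D_k\,l_k^{q-2}. \tag{5.9}$$

Let $\mathcal J_k$ consist of the intervals obtained by dividing $[0,D_k]$ into $2^j$ equal parts, for $0\le j\le k$. For $J\in\mathcal J_k$ with midpoint $s_J$, put

$$\delta_J=|J|^{(q-2)/2},\qquad h_J=\frac{|J|}{2s_*},\qquad T_J=\frac5{h_J}.$$

By (5.9), $\sum_J\delta_J^2=1$.

The spaces $\bigoplus_{J\in\mathcal J_k}E_{T_J}$ are separable and infinite-dimensional. We identify all of them isometrically with one space $E$. Let $\gamma_k$ be the continuous piecewise linear function with $\gamma_k(0)=0$, slope $l_k^{q-2}$ on $[0,D_k]$, and slope $1$ elsewhere. For $|s|\le4$ and $z,w\in E$, define

$$\Psi_k(s,z,w)=\gamma_k(s)+\sum_{J\in\mathcal J_k}h_J\delta_J^2\,\psi_{T_J}\Big(\frac{s-s_J}{h_J},\frac{z_J}{h_J\delta_J},\frac{w_J}{\delta_J}\Big).$$

This function is continuous and concave in $w$.

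The rescaling takes lines of slope $w_J$ to lines of slope $w_J/\delta_J$. By Lemma 5.3, the term with index $J$ has the following properties.

- Along each line it is nondecreasing and $C_0\delta_J^2$-Lipschitz, and it increases by at least $c_0|J|^{q-1}/(2s_*)$ over $J$.
- At each point it is nonnegative for some $w_J$ with $\|w_J\|\le C_0\delta_J$.
- At $z_J=0$ it lies between $-5C_0(\delta_J^2+\|w_J\|^2)$ and $0$.
- It is $C_0(\delta_J+\|w_J\|)$-Lipschitz in $z_J$.

Summing over $J$, we obtain

$$\Psi_k(D_k,0,w)\le\varepsilon_k\quad\text{for all }w, \tag{5.10}$$

$$\text{for each }(s,z)\text{ there is }w\text{ with }\|w\|\le C_0\text{ and }\Psi_k(s,z,w)\ge\gamma_k(s). \tag{5.11}$$

By the Cauchy–Schwarz inequality, $\Psi_k$ is $C_0(1+\|w\|)$-Lipschitz in $z$. It is also $(1+C_0)$-Lipschitz along lines. A change of $s$ alone can be made by moving along a line and then changing $z$. Put $A=1+C_0$. It follows that, for $|s|\le4$, $\|z\|\le4$ and $\|w\|\le2A$, the functions $\Psi_k$ are bounded by a constant $C_1\ge4$ and are uniformly Lipschitz in $(s,z)$.

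We claim that, for some $c_4>0$ and all $-4\le s<s+t\le4$,

$$\Psi_k(s+t,z+tw,w)-\Psi_k(s,z,w)\ge c_4t^{q-1}. \tag{5.12}$$

Let $t'$ be the length of $[s,s+t]\cap[0,D_k]$. There are three cases.

- If $t'\le t/2$, then $\gamma_k$ increases by at least $t/2$, which suffices because $t\le8$.
- If $t/2<t'\le2l_k$, then $\gamma_k$ increases by at least $l_k^{q-2}t'\ge2^{2-q}(t')^{q-1}$.
- If $t'>\max\{t/2,2l_k\}$, then $[s,s+t]$ contains some $J\in\mathcal J_k$ with $|J|\ge t'/4$, and the corresponding term gives the required increase.

All other terms are nondecreasing, so (5.12) follows. After decreasing $c_4$, it also holds for $\Psi_0(s,z,w):=s$.

*Step 2: one function for all $k$.* Write $H=\mathbf R\oplus E\oplus H_1$, where $H_1$ contains an orthonormal sequence $(e_k)_{k\ge1}$. For $y\in H_1$ put

$$\chi_k(y)=\max\{0,1-2\|y-e_k\|\}\quad(k\ge1),\qquad\chi_0=1-\sum_{k\ge1}\chi_k.$$

The functions $\chi_k$ with $k\ge1$ have disjoint supports. Hence $\chi_0\ge0$ and $\sum_{k\ge0}|\chi_k(y)-\chi_k(y')|\le8\|y-y'\|$.

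For $x=(s,z,y)\in4B$ and $(w,v)\in E\oplus H_1$ with $\|(w,v)\|\le2A$, set

$$\Theta(x;w,v)=\sum_{k\ge0}\chi_k(y)\Psi_k(s,z,w)-8C_1(4-s)\|v\|.$$

This function is continuous, concave in $(w,v)$, uniformly Lipschitz in $x$, and bounded by some $C_2\ge1$.

Suppose that $x$ moves to $x+t(1,w,v)\in4B$ with $t>0$. The change of the weights $\chi_k$ lowers the sum by at most $8C_1t\|v\|$, and the last term rises by exactly this amount. Therefore (5.12) gives

$$\Theta(x+t(1,w,v);w,v)-\Theta(x;w,v)\ge c_4t^{q-1}. \tag{5.13}$$

Put $x_k=(D_k,0,e_k)$. By (5.10),

$$\Theta(x_k;\cdot)\le\varepsilon_k,\qquad\Theta(0;\cdot)\le0. \tag{5.14}$$

If $s>0$, then $\Theta(x;w,0)>0$ for some $w$ with $\|w\|\le C_0$. Indeed, use (5.11) for the unique $k\ge1$ with $\chi_k(y)>0$, and take $w=0$ if there is no such $k$.

*Step 3: the mapping $F$.* Write $p=(p_0,p')\in\mathbf R\oplus(E\oplus H_1)$, and let $\mathcal C=\{p\ne0:\|p\|\le2Ap_0\}$. Fix $C_3>4(C_2+4)$ and define

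$$\sigma^{\rm in}(x,p)=p_0\,\Theta(x;p'/p_0)\quad(p\in\mathcal C),$$

$$\sigma^{\rm out}(x,p)=C_3\big(\tfrac32Ap_0-\|p\|\big)+\langle x,p\rangle\quad(p\in H).$$

Both functions are concave and positively homogeneous in $p$, and $|\sigma^{\rm in}(x,p)|\le C_2\|p\|$. If $p\neq0$ and $\|p\|\ge2Ap_0$, then

$$\sigma^{\rm out}(x,p)\le(4-C_3/4)\|p\|<-C_2\|p\|. \tag{5.15}$$

We may thus glue the two functions on $H\setminus\{0\}$ by (5.2). Call the result $\sigma$, and put $\sigma(x,0)=0$. Then $\sigma(x,\cdot)$ is continuous and positively homogeneous. It is concave on segments that avoid the origin, and hence on $H$ by continuity. Define $F$ by (2.3).

The first inequality in (2.2) holds for both pieces, and so for $\sigma$. To check the second, take distinct $x,x'\in4B$ and put $p=x-x'$. Then

$$\sigma^{\rm out}(x,p)-\sigma^{\rm out}(x',p)=\|p\|^2\ge8^{2-q}\|p\|^q.$$

If $p\in\mathcal C$, then (5.13) gives

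$$\sigma^{\rm in}(x,p)-\sigma^{\rm in}(x',p)\ge c_4p_0^q\ge c_4(2A)^{-q}\|p\|^q.$$

Therefore $F\in\mathcal M_q(L,\mu)$ on $4B$ for some $L,\mu>0$.

By (5.14) and (5.15), $\sigma(x_k,p)\le\varepsilon_kp_0$ and $\sigma(0,p)\le0$ for all $p$. This means that

$$(\varepsilon_k,0,0)\in F(x_k),\qquad0\in F(0).$$

Now let $x=(s,z,y)$ with $s>0$, and take $p=(1,w,0)$ with $w$ as at the end of Step 2. Then $\sigma^{\rm in}(x,p)>0$. Since $\|p\|\le A$, also $\sigma^{\rm out}(x,p)\ge(C_3/2-4)\|p\|>0$. Thus $0\notin F(x)$.

Every solution of (2.1) consequently lies in the half-space $\{s\le0\}$ or on the boundary of $3B$. As $\|x_k\|\le\sqrt2$ and $D_k<1$, we conclude that

$$d(x_k,S)\ge D_k.$$

*Step 4: the rates.* By (5.9), $\varepsilon_k=D_k^{q-1}2^{-k(q-2)}\to0$. Moreover:

- if $2<q<3$, then $D_k\asymp2^{-k(3-q)/(q-2)}$ and $\varepsilon_k\asymp2^{-k/(q-2)}$;
- if $q=3$, then $D_k=1/(k+1)$ and $\varepsilon_k=2^{-k}/(k+1)^2$;
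- if $q>3$, the sums in (5.9) are bounded, so $\inf_kD_k>0$.

This proves (5.1). Finally, $x_k\in K$ and $f=0$ give

$$r_\rho(x_k)\le\rho\varepsilon_k,\qquad\phi_\rho(x_k)\le\rho\varepsilon_k^2/2,\qquad G_{\alpha\beta}(x_k)\le\alpha\varepsilon_k^2/2.$$

Assertions (i)–(iii) follow, since (2.1) is the case of (4.1) in which $m=1$ and $Q_1$ and $\mathfrak h$ are the identity. □

**Remark 5.4** The first part of the proof of Proposition 2.4 needs only weakly compact values, since $\tilde F$ is projected onto a finite-dimensional space. For large $k$, every Galerkin approximation of the above problem on a subspace containing $x_k$ therefore has an exact solution within $(\varepsilon_k/\mu)^{1/(q-1)}$ of $x_k$. For $q>3$ these distances tend to zero, while all solutions of the problem itself stay at distance at least $c$.

## 6 Concluding remarks

For Hausdorff–Lipschitz, relaxed monotone mappings with closed bounded convex values in an infinite-dimensional Hilbert space, a Hölder error bound is guaranteed exactly when the order $q$ is less than three. The best exponent is then $3-q$ for the residual gap function, and $(3-q)/2$ for the regularized gap function and the D-gap function. Strong monotonicity, the case considered in [8], is the only order for which the finite-dimensional exponent survives without compactness.

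Some questions are not settled here.

- For $q=3$ we exclude every bound of smaller order than $1/\log(1/t)$, but we do not decide whether some weaker error bound always holds.
- The points $x_k$ are bounded but do not converge. Theorem 5.1 thus concerns bounds on the feasible set, as in Definition 2.3, and not bounds confined to a neighbourhood of one solution.
- The positive results assume a fixed constraint set. It would be of interest to find which moving constraint sets preserve the exponent $3-q$.
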